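\documentclass{article}
\usepackage[a4paper, total={5.5in, 9.5in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{Finding the Distance to a Cone of Binary Points in a Number of Frank-Wolfe Iterations Independent of the Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case complexity of the Frank-Wolfe method of Fattahi, Dasu, and Ahmadi for projecting a nonnegative target onto a cone generated by binary points in $\R^n$. The method works on a slice of the cone that depends on the target. Its known iteration bound is proportional to the squared radius of the vertex set of the slice, which can be arbitrarily large for a fixed cone. We prove that, with exact line search, the unmodified method reaches relative error $\eps$ in $O(n^2+n/\eps)$ iterations for every target, and that this bound is tight. For fixed accuracy and a warm start, the worst case is $n^{3/2}$ up to logarithmic factors. For arbitrary nonnegative generators, we reduce the dependence on the radius from quadratic to logarithmic and give a nearly matching lower bound. Examples show that the results fail with the step size $2/(k+2)$, and that the logarithmic bound fails for generators of mixed sign.

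\textbf{Subject classifications:} Frank-Wolfe; Convex Cones; Minimum-Norm Point; Iteration Complexity.
\end{abstract}

\section{Introduction}

Given a finite set $\Y\subset\R^n_+$ and a target $a\in\R^n_+$, we consider the problem of finding the point of $\mathrm{cone}(\Y)$ nearest to $a$. The main case is that of exponentially many binary generators described by constraints. \citet{FDA17} intersect the cone with the hyperplane through $a$ orthogonal to $a$, and run the Frank-Wolfe Algorithm (FWA) on this slice. Their bound on the number of iterations is proportional to
\[
\rho:=\max\{\|y\|^2/\ip{a}{y}^2:\ y\in\Y,\ \ip{a}{y}>0\}.
\]

The problem comes from mass customization, where the generators are the producible configurations and the target is a forecast of the demand for options \citep{FDA19a,FDA19b}. A single configuration made up of rarely demanded options makes $\rho$ huge. The algorithm does select such configurations, and the objective then barely moves. Since each iteration requires an integer program, it is natural to ask whether a badly scaled forecast can delay the algorithm for arbitrarily long.

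The usual theory does not answer this question. On the slice, the FWA \citep{FW56} with line search is the minimum-norm algorithm of \citet{Gil66}. Its $O(1/k)$ guarantee contains the squared diameter \citep{Jag13}, as do the linear rates of its away-step variants \citep{LJ15}. Recent methods for unbounded regions change the linear subproblem \citep{WLM22,DLU26}. Other algorithms can avoid $\rho$ altogether. For example, Theorem 2 of \citet{Loc17}, applied to generators rescaled to unit $\ell_1$-norm, gives error $O(n\|a\|^2/k)$ for nonnegative matching pursuit. Ellipsoid-type methods that choose their query directions freely need $O(n^2\log(1/\eps))$ linear minimizations on a normalized problem \citep{HWP26}. To our knowledge, no bound free of $\rho$, or even logarithmic in it, was known for the FWA on the slice.

In this paper, we show that for binary generators the worst-case number of iterations is $\Theta(n^2+n/\eps)$, over all targets and all numbers of generators. The term $n^2$ is caused only by extremely poor initial points; without them, the exponent of $n$ at fixed accuracy is $3/2$. For general nonnegative generators, the dependence on $\rho$ is logarithmic. The proofs do not charge each iteration to a decrease of the objective. We show instead that a newly selected generator has little overlap with the recently selected ones, and we bound the length of sequences with this property. This is close in spirit to width-independent analyses of packing algorithms \citep{GK07}. An earlier weight-independent iteration bound for binary data is that of \citet{Rad92} for Newton's method in fractional programming; in our setting, it concerns a single subproblem.

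\section{Problem Description}

We assume that $\ip{a}{y}>0$ for some $y\in\Y$, since otherwise the nearest point is $0$. Let $z^*$ be the projection of $a$ onto $\mathrm{cone}(\Y)$, and let $z^{**}$ be its projection onto the slice
\[
\mathcal{FH}:=\{z\in\mathrm{cone}(\Y):\ip{a}{z}=\|a\|^2\}.
\]
Theorem 1 of \citet{FDA17} states that $z^*=\|a\|^2z^{**}/\|z^{**}\|^2$. Their algorithm starts from any $z^{(0)}\in\mathcal{FH}$. At iteration $k$, it minimizes $\ip{z^{(k)}-a}{\cdot}$ over the multiples of generators that lie in $\mathcal{FH}$. We use exact line search, as in their Section 3.1.

On the slice, $\|z-a\|^2=\|z\|^2-\|a\|^2$. Hence, with $x^k:=z^{(k)}/\|a\|^2$ and
\[
V:=\{y/\ip{a}{y}:\ y\in\Y,\ \ip{a}{y}>0\},
\]
the algorithm reads
\[
v^k\in\arg\min_{v\in V}\ip{v}{x^k},\qquad x^{k+1}=(1-\gamma_k)x^k+\gamma_kv^k,
\]
where $\gamma_k\in[0,1]$ minimizes $\|x^{k+1}\|$. The point $x^*:=z^{**}/\|a\|^2$ lies in $\mathrm{conv}(V)$, because deleting generators orthogonal to $a$ from a nonnegative combination does not increase its norm.

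The estimate of $z^*$ at iteration $k$ is $w^k:=x^k/\|x^k\|^2$. It satisfies $\ip{a}{w^k}=\|w^k\|^2$. Define
\[
r_k:=\frac{\|w^k\|}{\|z^*\|}=\frac{\|x^*\|}{\|x^k\|},\qquad
E_k:=1-r_k^2=\frac{\|w^k-a\|^2-\|z^*-a\|^2}{\|z^*\|^2}.
\]
The sequence $r_k$ is nondecreasing. For $0<\eps<1$, we study $K(\eps):=\min\{k:E_k\le\eps\}$. The scale-free version of $\rho$ is
\[
R:=\rho\|z^*\|^2=\max_{v\in V}\|v\|^2/\|x^*\|^2\ge1,
\]
and the bound of \citet{FDA17} gives $K(\eps)=O(R/\eps)$. All implied constants in this paper are absolute.

We call $\ip{y}{w^k}/\ip{a}{y}$ the \emph{coverage} of the generator $y$. The FWA selects a generator of least coverage. Define
\[
h_k:=\min_{v\in V}\ip{v}{w^k},\qquad \delta_k:=1-h_k,\qquad u^k:=v^k/\|v^k\|^2.
\]

\begin{lemma}\label{step}
Suppose $E_k>0$. Then $0\le h_k\le r_k$ and $\delta_k\ge E_k/2$, and there is $\beta_k\in[0,1]$ such that
\begin{equation}\label{update}
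w^{k+1}=\beta_kw^k+s_ku^k,\qquad s_k:=1-\beta_kh_k.
\end{equation}
Moreover:

(a) $\ip{v^k}{w^{k+1}}=1$ and $\|w^{k+1}\|\ge\max\{\|w^k\|,\|u^k\|\}$;

(b) $E_{k+1}\le\big(1-\frac12(1-\beta_k)r_k\big)E_k$;

(c) $w^{k+1}=w^k+u^k$ if $h_k=0$, and $w^{k+1}=u^k$ if $h_k\ge\|w^k\|^2\|v^k\|^2$.
\end{lemma}
\noindent\textsc{Proof.} We omit the index $k$ on $h,\delta,\beta,\gamma$. Since $x^*\in\mathrm{conv}(V)$, we have $0\le h\le\ip{x^*}{w^k}\le r_k$, and so $\delta\ge1-r_k\ge E_k/2$. Line search gives $\gamma=\min\{1,\delta\|x^k\|^2/\|x^k-v^k\|^2\}>0$. Also, $\gamma=1$ if and only if $\ip{x^k}{v^k}\ge\|v^k\|^2$, that is, $h\ge\|w^k\|^2\|v^k\|^2$. Put
\[
q:=\|x^k\|^2/\|x^{k+1}\|^2=r_{k+1}^2/r_k^2,\qquad \beta:=(1-\gamma)q.
\]

If $\gamma<1$, then $x^{k+1}$ is orthogonal to $v^k-x^k$. Hence,
\[
\ip{v^k}{x^{k+1}}=\|x^{k+1}\|^2=\ip{x^k}{x^{k+1}}=(1-\gamma\delta)\|x^k\|^2.
\]
It follows that $1-\beta=\gamma h/(1-\gamma\delta)\ge0$ and $h(q-1)=(1-\beta)\delta$. If $\gamma=1$, then $\beta=0$, $w^{k+1}=u^k$, and $hq\ge1$, so that $h(q-1)\ge\delta$.

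In both cases, $\ip{v^k}{w^{k+1}}=1$. As $w^{k+1}-\beta w^k$ is a multiple of $u^k$, this gives (\ref{update}), and (c) follows. The inequality in (a) restates $\|x^{k+1}\|\le\min\{\|x^k\|,\|v^k\|\}$. Finally, $r_k(q-1)\ge h(q-1)\ge(1-\beta)\delta$. Thus $E_k-E_{k+1}=r_k^2(q-1)\ge(1-\beta)r_kE_k/2$, which is (b). $\Box$

\section{Solution Methodology}

The following two theorems hold for every target, every initial point in $\mathcal{FH}$, and every rule for breaking ties.

\begin{theorem}\label{binary}
If $\Y\subseteq\{0,1\}^n$, then
\[
K(\eps)=O\Big(n\min\Big\{n,\ln\ln\frac{3}{r_0}\Big\}+\frac{n^{3/2}}{\sqrt\eps}+\frac n\eps\Big).
\]
In particular, $K(\eps)=O(n^2+n/\eps)$.
\end{theorem}

\begin{theorem}\label{general}
If $\Y\subset\R^n_+$, then $K(\eps)=O\big(n/\eps+n\ln R\,\ln(2/\eps)\big)$.
\end{theorem}

We remark that the first term in Theorem \ref{binary} is rarely the largest. If $a$ has integer entries at most $2^B$ and $x^0\in V$, then $r_0\ge2^{-B}/n$, so this term is $O(n\ln(2+B+n))$.

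The proofs use three lemmas. Fix any $K\ge1$ with $E_{K-1}>\eps$; it suffices to bound $K$. We divide the iterations $0,\dots,K-1$ into consecutive \emph{epochs}. An epoch starting at $j$ ends at the first $l\ge j$ with $\sum_{k=j}^l(1-\beta_k)>\frac12$, or at $K-1$ if there is no such $l$. Thus, every epoch $\{j,\dots,l\}$ satisfies
\begin{equation}\label{inner}
\sum_{k=j}^{l-1}(1-\beta_k)\le\tfrac12,\qquad\text{and so}\quad \ln(1/\beta_k)\le2(1-\beta_k)\quad(j\le k<l).
\end{equation}
Let $l_1<l_2<\cdots$ be the last iterations of the epochs. Epoch $i$ is \emph{early} if $r_{l_i}<\frac1{10}$, and \emph{late} otherwise. Define $\lambda_i:=\ln\frac{1}{5r_{l_i}}$, so that epoch $i$ is early exactly when $\lambda_i>\ln2$.

\begin{lemma}\label{epochs}
If epoch $i+2$ exists, then $E_{l_{i+2}}\le\exp(-r_{l_i}/4)E_{l_i}$ and $\lambda_{i+2}\le\lambda_i/2$. Consequently:

(a) $\sum1/\lambda_i=O(1)$ over the early epochs, and for any $\Lambda\ge0$, only $O(\ln(2+\Lambda))$ of them have $\lambda_i\le\Lambda$;

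(b) there are $O(\ln(2/\eps))$ late epochs, and over them $\sum E_{l_i}^{-1}=O(\eps^{-1})$ and $\sum E_{l_i}^{-1/2}=O(\eps^{-1/2})$.
\end{lemma}
\noindent\textsc{Proof.} Write $r=r_{l_i}$. In epoch $i+1$, we have $r_k\ge r$ and $\sum(1-\beta_k)>\frac12$. Lemma \ref{step}(b) and the monotonicity of $E_k$ give the first inequality. It implies $r_{l_{i+2}}^2\ge1-\exp(-r/4)\ge r/(4+r)\ge r/5$, which is the second. Now consider odd and even $i$ separately. In the early epochs, $\lambda_i$ is at least halved each time and stays above $\ln2$. In the late epochs, $E_{l_i}$ is multiplied by at most $\exp(-1/40)$ each time and stays above $\eps$. Summing geometric series gives (a) and (b). $\Box$

\medskip
It remains to bound the length of an epoch. Let $0<H\le1\le W$. We say that $v^j,\dots,v^{l-1}$ is \emph{$(H,W)$-light} if there are $\mu_j,\dots,\mu_{l-1}\in(0,1]$ with $\sum_k\ln(1/\mu_k)\le W$ such that the vectors
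\[
p^j:=0,\qquad p^{k+1}:=\mu_kp^k+\tfrac12u^k
\]
satisfy $\ip{v^k}{p^k}\le H$ for $j\le k<l$. In words, each selected point has little overlap with a discounted sum of the previous steps.

\begin{lemma}\label{light}
For every epoch $\{j,\dots,l\}$, the sequence $v^j,\dots,v^{l-1}$ is $(1,4/E_l)$-light. If the epoch is early, the sequence is also $(r_l,1)$-light.
\end{lemma}
\noindent\textsc{Proof.} We use throughout that $\ip{v}{u^k}\ge0$ for all $v\in V$. For an early epoch, take $\mu_k=\beta_k$. Then $\sum\ln(1/\mu_k)\le1$ by (\ref{inner}). Since $s_k\ge1-r_l\ge\frac12$, induction on (\ref{update}) gives $\ip{v}{p^k}\le\ip{v}{w^k}$ for all $v\in V$. Hence, $\ip{v^k}{p^k}\le h_k\le r_l$.

Now consider any epoch, and let $j\le k<l$. By (\ref{update}), $h_{k+1}\ge\beta_kh_k$, so $0<\delta_{k+1}\le s_k$. Also, $s_k=1-\beta_k+\beta_k\delta_k$. Define
\[
D_k:=2s_k-\delta_{k+1}\in[s_k,2s_k],\qquad \mu_k:=\beta_k\delta_k/D_k\in(0,1].
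\]
Let $g_k(v):=1-\ip{v}{w^k}$. For $v\in V$, we have $g_k(v)\le\delta_k$, with equality at $v^k$. We claim that
\begin{equation}\label{inv}
\ip{v}{p^k}\le2-g_k(v)/\delta_k\qquad\text{for all }v\in V.
\end{equation}
This is clear for $k=j$. Suppose it holds for $k$. By (\ref{update}),
\[
g_{k+1}(v)=1-\beta_k+\beta_kg_k(v)-s_k\ip{v}{u^k}.
\]
Using $D_k/2\le s_k$ and then (\ref{inv}), we obtain
\begin{eqnarray*}
D_k\ip{v}{p^{k+1}}&\le&\beta_k\delta_k\ip{v}{p^k}+s_k\ip{v}{u^k}\\
&\le&1-\beta_k+2\beta_k\delta_k-g_{k+1}(v)\\
&\le&2s_k-g_{k+1}(v)\;=\;D_k+\big(\delta_{k+1}-g_{k+1}(v)\big).
\end{eqnarray*}
The last bracket is nonnegative and $D_k\ge\delta_{k+1}$. Dividing by $D_k$ therefore proves (\ref{inv}) for $k+1$. Taking $v=v^k$ in (\ref{inv}) gives $\ip{v^k}{p^k}\le1$.

Finally, $D_k\delta_{k+1}\le s_k^2$ and $s_k/\delta_k=1+(1-\beta_k)h_k/\delta_k$. Together with (\ref{inner}), these give
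\[
\ln\frac1{\mu_k}\le\ln\frac1{\beta_k}+2\ln\frac{s_k}{\delta_k}+\ln\frac{\delta_k}{\delta_{k+1}}
\le\frac{2(1-\beta_k)}{\delta_k}+\ln\frac{\delta_k}{\delta_{k+1}}.
\]
Since $E_l/2\le\delta_k\le1$ for $j\le k\le l$, the sum over $j\le k<l$ is at most $2/E_l+\ln(2/E_l)\le4/E_l$. $\Box$

\medskip
The next lemma shows that light sequences are short. Part (b) uses the log-determinant potential familiar from online learning \citep{CCG05}.

\begin{lemma}\label{count}
Let $T$ be the length of an $(H,W)$-light sequence. Then:

(a) $T\le20\big(nW+n^{3/2}\sqrt{HW}\big)$ if $\Y\subseteq\{0,1\}^n$, and

(b) $T=O\big(nW+n\ln R/\ln(2/H)\big)$ in general.
\end{lemma}
\noindent\textsc{Proof.} (a) Let $S_k$ be the support of $v^k$, and let $\alpha_k$ and $A_k$ be the mean and the maximum of $a_i$ over $S_k$. Then $u^k$ equals $\alpha_k$ on $S_k$ and zero elsewhere. We view step $k$ as a \emph{discount}, from $p^k$ to $\tilde p:=\mu_kp^k$, followed by the \emph{addition} of $\alpha_k/2$ to each coordinate in $S_k$. Lightness implies
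\begin{equation}\label{load}
\sum_{i\in S_k}\tilde p_i\le H\sum_{i\in S_k}a_i=H|S_k|\alpha_k.
\end{equation}
Fix $\theta\in(0,1]$. Let $T_1$ count the steps with $\alpha_k\ge\theta A_k$, and let $T_2$ count the others. We use one potential for each kind. Both potentials vanish at $0$ and are nondecreasing in each coordinate.

The first is $\Psi(p):=\sum_{i:a_i>0}\min\{p_i/a_i,H+\theta\}\le n(H+\theta)$. Since $\Psi(\mu p)\ge\mu\Psi(p)$, a discount lowers it by at most $n(H+\theta)\ln(1/\mu_k)$. By (\ref{load}), some $i\in S_k$ has $a_i>0$ and $\tilde p_i\le Ha_i$. In a step of the first kind, this coordinate receives at least $\theta a_i/2$, so the addition raises $\Psi$ by at least $\theta/2$. Hence,
\[
T_1\le2n(H+\theta)(1+W)/\theta\le4nW(1+H/\theta).
\]

For the second potential, put $b_i:=3\theta a_i$. For $t>0$, let $\omega(t):=\max\{1/b_i:b_i\ge t\}$, with $\omega(t)=0$ if there is no such $i$. Define
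\[
\Phi(p):=\sum_{i=1}^n\int_0^{p_i}\omega(t)\,dt.
\]
The function $\omega$ is the maximum of at most $n$ nonnegative functions with integral $1$, so $\Phi\le n^2$. Since $\omega(t)\le1/t$, a discount lowers $\Phi$ by at most $n\ln(1/\mu_k)$. By (\ref{load}), at least half of the $i\in S_k$ have $\tilde p_i\le2\alpha_k$. In a step of the second kind, these coordinates stay in $[0,3\theta A_k]$ during the addition, and there $\omega\ge1/(3\theta A_k)$. The addition thus raises $\Phi$ by at least
\[
\frac{|S_k|}{2}\cdot\frac{\alpha_k}{2}\cdot\frac1{3\theta A_k}\ge\frac1{12\theta},
\]
because $|S_k|\alpha_k\ge A_k$. Hence, $T_2\le12\theta(n^2+nW)$.

Altogether, $T\le16nW+4nWH/\theta+12\theta n^2$. The choice $\theta=\min\{1,\sqrt{HW/n}\}$ proves (a).

(b) Note that $\rho^{-1/2}\le\|u^k\|\le\|z^*\|$. Put $\tau:=H\rho^{-1/2}$ and define
\[
G_j:=0,\qquad G_{k+1}:=\mu_kG_k+\frac{u^k(u^k)^T}{2\|u^k\|}.
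\]
Our potential is $\ln\det(I+G_k/\tau)$. Replacing $G_k$ by $\mu_kG_k$ lowers it by at most $n\ln(1/\mu_k)$. Let $d:=u^k/\|u^k\|=\|u^k\|v^k$. For $i<k$, we have $0\le\ip{d}{u^i}\le\|u^i\|$, and so $\ip{d}{u^i}^2/\|u^i\|\le\ip{d}{u^i}$. Comparing the recursions for $G_k$ and $p^k$ gives
\[
d^TG_kd\le\ip{d}{p^k}\le H\|u^k\|.
\]
Thus $B:=\tau I+\mu_kG_k$ satisfies $d^TB^{-1}d\ge1/(d^TBd)\ge1/(2H\|u^k\|)$. Adding $\frac12\|u^k\|dd^T$ to $B$ multiplies its determinant by $1+\frac12\|u^k\|d^TB^{-1}d\ge1+\frac1{4H}$.

Put $t:=T/n$. Since $\mathrm{tr}\,G_l\le T\|z^*\|$, the arithmetic-geometric mean inequality bounds the final potential by $n\ln(1+t\sqrt R/H)$. Hence,
\[
t\ln\Big(1+\frac1{4H}\Big)\le W+\ln(1+t)+\ln\frac1H+\frac12\ln R.
\]
The left side is at least $\frac t4\ln(2/H)$, because $(1+x/4)^4\ge2x$ for $x\ge0$. Therefore $t=O\big(W+\ln(1+t)+\ln R/\ln(2/H)\big)$, which implies (b) since $W\ge1$. $\Box$

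\medskip
\noindent\textsc{Proof of Theorem \ref{binary}.} By Lemmas \ref{light} and \ref{count}(a), a late epoch $i$ has $O(n/E_{l_i}+n^{3/2}/\sqrt{E_{l_i}})$ iterations. An early epoch has $O(n+n^{3/2}\sqrt{r_{l_i}})$ iterations, and $\sqrt{r_{l_i}}\le\exp(-\lambda_i/2)\le1/\lambda_i$. If $N_0$ is the number of early epochs, Lemma \ref{epochs} gives
\[
K=O\big(nN_0+n^{3/2}/\sqrt\eps+n/\eps\big).
\]
Since $\lambda_i\le\ln(1/r_0)$, it also gives $N_0=O(1+\ln\ln(3/r_0))$.

We next show that $N_0=O(n)$. Let $U_k$ be the union of the supports of $v^0,\dots,v^{k-1}$, and let $M_k$ be the largest of the numbers $\|w^0\|$ and $a_i$, $i\in U_k$. Then $M_k$ takes at most $n+1$ values. We claim that
\begin{equation}\label{scale}
M_k/\sqrt n\le\|w^k\|\le2\sqrt n\,M_k.
\end{equation}
The first inequality follows from Lemma \ref{step}(a), because a step along $y$ has $\|u\|=\ip{a}{y}/\|y\|$. For the second, write $w^k=w'+w''$, where $w'$ is a nonnegative multiple of $w^0$ and $w''\ge0$ is supported on $U_k$. Both have norm at most $\|w^k\|$, so
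\[
\|w^k\|^2=\ip{a}{w^k}\le\|w^0\|\|w'\|+\sqrt n\,M_k\|w''\|\le2\sqrt n\,M_k\|w^k\|.
\]
If $\lambda_i>\ln(4n^2)$ and epoch $i+2$ exists, then $r_{l_{i+2}}/r_{l_i}\ge\exp(\lambda_i/2)>2n$. By (\ref{scale}), $M_{l_{i+2}}>M_{l_i}$. Hence, at most $2n+2$ epochs have $\lambda_i>\ln(4n^2)$. By Lemma \ref{epochs}(a), there are $O(\ln(2n))$ other early epochs. This proves the first bound. The second follows from $2n^{3/2}/\sqrt\eps\le n^2+n/\eps$. $\Box$

\medskip
\noindent\textsc{Proof of Theorem \ref{general}.} By Lemmas \ref{light} and \ref{count}(b), a late epoch has $O(n/E_{l_i}+n\ln R)$ iterations, and an early epoch has $O(n+n\ln R/\lambda_i)$. Lemma \ref{step}(a) gives $r_1\ge R^{-1/2}$, so $\lambda_i\le\ln R$ for $i\ge2$. There are therefore $O(1+\ln R)$ early epochs. Summing with Lemma \ref{epochs} completes the proof. $\Box$

\medskip
We remark that the proof of Theorem \ref{general} uses no coordinates. It applies to Gilbert's algorithm for the minimum-norm point $x^*$ of $\mathrm{conv}(V)$, started in $\mathrm{conv}(V)$, whenever $V\subset\R^n\setminus\{0\}$ is a finite set with pairwise nonnegative inner products. In that case, one defines $\rho:=\max_{v\in V}\|v\|^2$ and $z^*:=x^*/\|x^*\|^2$.

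\subsection{Examples}

Let $\e^i$ denote the $i$th unit vector. Our first example shows the role of line search. Take $\Y=\{\e^1,\e^1+\e^2,\e^3\}$, $a=(1,1,\xi)$ with $0<\xi<1$, and $x^0=\e^1$. Here $z^*=a$ and $\rho=\xi^{-2}$. The FWA first selects the distant point $\e^3/\xi$, which gives $w^1=(1,0,\xi)$. The objective has hardly changed, but $\e^3$ is now fully covered. The next generator is $\e^1+\e^2$, so $\|w^2\|^2\ge2$ and $E_2\le\xi^2/2$. With the step size $\gamma_k=2/(k+2)$, however, $\e^3/\xi$ has weight at least $2/(k(k+1))\ge k^{-2}$ in $x^k$ for all $k\ge1$. Hence, $\|x^k\|\ge1$ and $E_k\ge\frac12$ for all $k\le\xi^{-1/2}$.

Our second example shows the role of signs. Take $\Y=\{\e^1,\e^1+\e^2,\e^2\pm N\e^3\}$ with $N\ge2$, $a=(1,1,0)$, and $x^0=\e^1$, and use line search. Here $R=2(1+N^2)$. As long as $x^k_2<\frac14$, one of $\e^2\pm N\e^3$ is selected. The identity $\ip{v^k}{x^{k+1}}=\|x^{k+1}\|^2\le1$ then keeps $N|x_3^{k+1}|\le1$. It follows that
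\[
\gamma_k\le\frac{\|x^k\|^2-\ip{v^k}{x^k}}{\|x^k-v^k\|^2}\le\frac{2}{(N-1)^2}.
\]
Hence, for all $k<(N-1)^2/8$, we have $x_2^k<\frac14$, $\|x^k\|^2>\frac58$, and $E_k>\frac15$. Without nonnegativity, the linear dependence on $R$ is therefore correct, already in $\R^3$.

\section{Worst-Case Results}

We now construct instances that attain, or nearly attain, the above bounds.

\begin{theorem}\label{lower}
For every sufficiently large $n$ and every $0<\eps\le\frac18$, each of the following holds for some generators, target, and initial point in $\R^n_+$:

(a) $\Y$ is binary, $r_0\ge\frac12$, and $K(\eps)=\Omega(n/\eps)$;

(b) $\Y$ is binary, $x^0\in V$, and $K(\eps)=\Omega(n^2)$;

(c) $\Y$ is binary, $r_0\ge\frac12$, and $K(\eps)=\Omega((n/\ln n)^{3/2})$;

(d) $r_0\ge\frac12$, $R\le\bar R$, and $K(\eps)=\Omega(n\ln\bar R/\ln\ln\bar R)$, for any given $\bar R\ge n^3$.

\noindent In (b), ties go to the first generator in a fixed list. The other parts hold for every tie-breaking rule.
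\end{theorem}
\noindent\textsc{Proof.} Unused coordinates are set to zero.

(a) We adapt the zigzagging argument that goes back to \citet{CC68}. Let $d=\lfloor n/2\rfloor$ and $\sigma=\sqrt{8\eps}\le1$. In $\R^{2d}$, take
\[
\Y=\{\e^1,\dots,\e^d,\mathbf{1}_{2d}\},\qquad a=(\mathbf 1_d,0),\qquad x^0=(\mathbf 1_d,\sigma\mathbf 1_d)/d.
\]
Then $x^*=a/d$ and $r_0^2=1/(1+\sigma^2)\ge\frac12$. By induction, the last $d$ entries of $x^k$ equal $\sigma_k/d$, where $\sigma_k=\sigma\prod_{j<k}(1-\gamma_j)>0$, and the FWA selects some $\e^i$ with $x^k_i\le1/d$ and takes $\gamma_k<1$. Therefore,
\[
\|x^k\|^2-\|x^{k+1}\|^2=\gamma_k^2\|x^k-v^k\|^2\ge\gamma_k^2/4,
\]
and so $\sum_k\gamma_k^2\le4\sigma^2/d$. Since $r_k^{-2}\ge1+\sigma_k^2$, the inequality $E_K\le\eps$ forces $\sigma_K^2\le2\eps=\sigma^2/4$. Thus $\sum_{k<K}\gamma_k\ge\frac12$. The Cauchy-Schwarz inequality gives $K\ge d/(128\eps)$.

(b) The idea is to make the FWA cover many tiny coordinates, lose them all in a step with $\gamma_k=1$, and repeat. We identify binary vectors with sets. Let $J=\lfloor n/6\rfloor$. On coordinates $c_i^0,c_i^1$ ($0\le i\le J$) with target value zero, define
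\[
C_j:=\{c_j^0,c_j^1\}\cup\{c_i^{\,j\bmod2}:|i-j|\ge2\},\qquad0\le j\le J.
\]
The sets $C_i$ and $C_j$ are disjoint if and only if $|i-j|=1$. Put $A_j:=(2n)^{-4^{J-j}}$. The generators, in the order of the list, are:
\begin{itemize}
\item $J$ singletons on new coordinates, each with target value $A_0^2$;
\item $B_J,\dots,B_1$, where $B_j$ is $C_j$ plus a new coordinate with target value $A_j^6$;
\item $Y_0,\dots,Y_J$, where $Y_j$ is $C_j$ plus a new coordinate with target value $A_j$.
\end{itemize}
This uses $5J+3\le n$ coordinates. Start at $x^0=Y_0/A_0$. We claim that if $w=A_jY_j/|Y_j|$ and $j<J$, then $J+2$ iterations later $w=A_{j+1}Y_{j+1}/|Y_{j+1}|$.

The generators of coverage zero are the singletons and those of $B_{j\pm1},Y_{j\pm1}$ that exist. By Lemma \ref{step}(c), the FWA adds the $J$ singletons and then $B_{j+1}$ without shrinking $w$. Write $A=A_{j+1}\le1/(2n)$, so that $A_j=A^4$ and, if $j\ge1$, $A_{j-1}=A^{16}$. The singletons and $B_{j+1}$ now have coverage $1$. The sets $Y_{j-1}$ and $B_{j-1}$ meet $C_{j+1}$, so their coverage is at least $A^6/(nA^{16})>1$. The coverage of $Y_{j+1}$ lies in $[A^5/2,A^5]$. Every other generator meets $C_j$ and has coverage at least $A^4/n>A^5$. Hence, $v=Y_{j+1}/A$ is selected. At this point,
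\[
\|w\|^2\le A^8/3+JA^{16}+A^{12}/3\le A^8,\qquad \|w\|^2\|v\|^2\le nA^6\le A^5/2.
\]
Lemma \ref{step}(c) now proves the claim. Before the last of the resulting $J(J+2)$ iterations, $\|w\|^2\le A_J^8$, whereas $\|z^*\|^2\ge A_J^2/n$. The relative error thus exceeds $\frac12$, and $K(\eps)\ge J(J+2)$.

(c) Here, each of $Q$ blocks of coordinates is used at each of $L$ scales. Let $D$ be the largest integer with $8\cdot4^D(D+1)\le n/2$, and put
\[
Q:=2^D,\quad N:=8Q(D+1),\quad L:=\Big\lfloor\frac{n/2-2}{D+1}\Big\rfloor,\quad \mathcal X:=\{1\}\times\{0,1\}^D.
\]
Then $QN\le n/2$ and $QL=\Theta((n/\ln n)^{3/2})$.

We first study an auxiliary process in $\R^{D+1}$. From $\omega$, it picks an unused $\chi\in\mathcal X$ minimizing $\ip{\chi}{\omega}$ and moves to
\[
F_\chi(\omega):=\omega+(1-\ip{\chi}{\omega})\chi/N.
\]
Each $F_\chi$ is an invertible affine map, so the starting points that lead to a tie lie in finitely many hyperplanes. Choose $\omega^0>0$ outside them with $\|\omega^0\|_1<\frac18$. Let $\chi_1,\dots,\chi_Q$ be the picks and $\omega^1,\dots,\omega^Q$ the resulting points. Each step adds a nonnegative vector of $\ell_1$-norm at most $1/(8Q)$, so $\|\omega^b\|_1<\frac14$ throughout.

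For $1\le\ell\le L$, apply the same maps to $\omega^0+\ell\eta\Delta^0$, where $\Delta^0:=(1,0,\dots,0)$. This gives points $\omega^{b,\ell}=\omega^b+\ell\eta\Delta^b$, with $\Delta^b=\Delta^{b-1}-\ip{\chi_b}{\Delta^{b-1}}\chi_b/N$. By induction, $1-b/(8Q)\le\ip{\chi}{\Delta^b}\le1$ for all $\chi\in\mathcal X$. We can therefore fix $\eta>0$ so small that
\begin{equation}\label{order}
\ip{\chi_b}{\omega^{b-1,\ell}}<\min\big\{\tfrac14,\ \ip{\chi_b}{\omega^{b-1,\ell'}},\ \ip{\chi_{b'}}{\omega^{b-1,\ell''}}\big\}
\end{equation}
for all $b$ and $\ell$, where the minimum is over all $\ell'>\ell$, all $b'>b$, and all $\ell''$. In particular, $\omega^{b,\ell}\ge\omega^{b-1,\ell}$.

The instance has coordinates $1$ and $2$, then $L$ \emph{levels} of $D+1$ coordinates each, and then disjoint blocks $S_b$ of size $N-\|\chi_b\|_1$ for $1\le b\le Q$. Let $\xi>0$. The target equals $1$ on coordinates $1$ and $2$, equals $A_\ell:=\xi^{L+1-\ell}$ on the first coordinate of level $\ell$, and is zero elsewhere. The generator $y^{b,\ell}$ equals $\chi_b$ on level $\ell$, equals $1$ on $S_b$, and is zero elsewhere. The other generators are $\e^1$, $\e^1+\e^2$, and $\e^1+\e^i$ for each coordinate $i$ of each level. We take $x^0$ proportional to the vector that equals $1$ on coordinate $1$, equals $A_\ell\omega^{0,\ell}$ on each level $\ell$, and is zero elsewhere. This is feasible for small $\xi$.

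We claim that, for small $\xi$, the FWA selects the $y^{b,\ell}$ in lexicographic order of $(b,\ell)$. We prove this by induction, together with the following limits as $\xi\to0$. Just before step $(b,\ell)$, we have $w\to\e^1$, and the part of $w/A_{\ell'}$ on level $\ell'$ tends to $\omega^{b,\ell'}$ if $\ell'<\ell$, and to $\omega^{b-1,\ell'}$ otherwise. The limits hold initially.

Any step along some $y^{b,\ell}$ has $\|u^k\|\to0$. Since $\|w^k\|\le\|w^{k+1}\|\le\beta_k\|w^k\|+\|u^k\|$, it also has $\beta_k\to1$. By Lemma \ref{step}(a), each generator already used thus has coverage at least $1-o(1)$. Each generator containing coordinate $1$ has coverage at least $\frac12-o(1)$. The sum of $w$ over $S_{b'}$ is zero for $b'>b$, and its sum over $S_b$ is at most $\sum_{\ell'<\ell}A_{\ell'}=o(A_\ell)$. Hence, the coverage of an unused $y^{b',\ell'}$ tends to the inner product of $\chi_{b'}$ with the limit on level $\ell'$. By (\ref{order}) and the monotonicity of $\omega^{b,\ell'}$ in $b$, the generator $y^{b,\ell}$ is the unique minimizer for small $\xi$. In the limit, (\ref{update}) acts as $F_{\chi_b}$ on level $\ell$ and leaves the other levels unchanged. This completes the induction.

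Since $2\le\|z^*\|^2\le\|a\|^2\to2$, we have $r_k^2\to\frac12$ for each $k\le QL$. Thus $r_0\ge\frac12$ and $K(\eps)\ge QL$ for small $\xi$.

(d) Let $L\ge1$, $M:=32L$, and $N_\ell:=nM^{L+1-\ell}$. Take $a=\e^1+\e^2$ and $x^0=\e^1$. The generators are $\e^1$, $a$, and
\[
y^{i,\ell}:=\frac{\ell}{4L}\e^1+\Big(1-\frac{\ell}{4L}\Big)\e^2+N_\ell\e^i,\qquad3\le i\le n,\quad1\le\ell\le L.
\]
We claim that the first $(n-2)L$ iterations select each $y^{i,\ell}$ once, in nondecreasing order of $\ell$. Suppose the first $k$ iterations agree with this. By (\ref{update}), $w^k=P\e^1+q$, where $P=\prod_{j<k}\beta_j$ and $q$ is a combination of $u^0,\dots,u^{k-1}$ with coefficients in $[0,1]$. Thus $\|q\|\le n\sum_\ell1/N_\ell\le2/M$. Since $\|w^k\|\ge1$, we have $P\ge1-2/M\ge\frac{15}{16}$.

If $y^{i,\ell}$ is unused, then $N_\ell q_i\le\sum_{\ell'<\ell}N_\ell/N_{\ell'}\le2/M$. Its coverage therefore lies in $[(8\ell-2)/M,(8\ell+4)/M]$. These intervals are disjoint and lie in $[0,\frac38]$. Every other generator has coverage at least $P/2>\frac38$. This proves the claim.

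During these iterations, $\frac12\le r_k^2\le\frac12(\frac{17}{16})^2<\frac78$. Hence, $K(\eps)\ge(n-2)L$. Finally, $R\le4n^2(32L)^{2L}$. As $n^2\le\bar R^{2/3}$, we can ensure $R\le\bar R$ with $L=\Omega(\ln\bar R/\ln\ln\bar R)$. $\Box$

\section{Conclusions}

In this paper, we showed that no target can delay the FWA on the slice of a binary cone beyond $O(n^2+n/\eps)$ iterations, and Theorem \ref{lower}(a) and (b) show that this is the exact order of the worst case. For fixed $\eps\le\frac18$ and $r_0\ge\frac12$, the worst case lies between constant multiples of $(n/\ln n)^{3/2}$ and $n^{3/2}$. For general nonnegative generators, fixed $\eps\le\frac18$, and $R\ge n^3$, it lies between constant multiples of $n\ln R/\ln\ln R$ and $n\ln R$, in place of the previous bound $O(R)$. We have not closed these two logarithmic gaps. We also do not know whether the term $n^{3/2}/\sqrt\eps$ is needed from a warm start when $1/n\ll\eps\ll1$.

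\end{document}
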